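# Second-order dynamical systems with a non-monotone gradient coefficient: the exact convergence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\ddot x+\alpha(t)\dot x+\beta(t)\nabla g(x)=0$ for a possibly nonconvex function $g$ with $L$-Lipschitz gradient. The damping $\alpha$ is positive, nondecreasing and $C^1$, with $\dot\alpha/\alpha^2\to0$. The coefficient $\beta$ is only measurable, with $0\le\kappa_1\le L\beta/\alpha^2\le\kappa_2$. Karapetyants and László obtained superlinear rates for smooth nondecreasing $\beta$ of order $\alpha^2$. We determine how far $\beta$ may oscillate, in terms of an explicit number $\rho(\kappa_1,\kappa_2)$.

If $\rho<1$, all trajectories have finite length, in every dimension and for every coercive Kurdyka–Łojasiewicz function. If also $\int\beta/\alpha=+\infty$, the limit is a critical point, and a Łojasiewicz inequality gives the usual rates on the time scale $\int\beta/\alpha$. If $\rho>1$, then for each such $\alpha$ some admissible $\beta$ produces an unbounded trajectory for $g(x)=Lx^2/2$. For $\kappa_1=0$ the threshold is $\kappa_2=\kappa_*\approx3.0448$.

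As the momentum $\mu$ tends to $1$, the same constant gives the asymptotically exact step-size bound $\kappa_*(1-\mu)^2/L$ under which the heavy ball method, started at rest, stays bounded for all schedules and all coercive objectives with $L$-Lipschitz gradient.

## 1 Introduction

We consider the second-order dynamical system
$$
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\nabla g(x(t))=0,\qquad x(t_0)=x_0,\quad \dot x(t_0)=\dot x_0. \tag{DS}
$$
It is associated with the minimization of a possibly nonconvex function $g:\mathbb R^n\to\mathbb R$ whose gradient is $L$-Lipschitz continuous, $L>0$.

Karapetyants and László [7] proved convergence of bounded trajectories under a Kurdyka–Łojasiewicz (KL) assumption, with the rate $\mathcal O(e^{-c\int\alpha})$ for strongly convex $g$. Their coefficients are smooth and nondecreasing, and they observe that their hypotheses force $\beta=\Theta(\alpha^2)$. We ask to what extent this order relation suffices by itself. We therefore keep only the bounds
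$$
\kappa_1\le \frac{L\beta(t)}{\alpha^2(t)}\le\kappa_2, \tag{B}
$$
and require neither monotonicity nor continuity of $\beta$.

We find exactly which pairs $(\kappa_1,\kappa_2)$ guarantee convergence. The answer is the same for the class of all coercive KL functions with $L$-Lipschitz gradient, in all dimensions, as for the single function $Lx^2/2$ on the real line.

### 1.1 Related results

For constant coefficients, convergence under a Łojasiewicz or KL inequality goes back to Haraux and Jendoubi [6] and to Bégout, Bolte and Jendoubi [1]. László [8] treated $\alpha$ proportional to $t$ and $\beta$ proportional to $t^2$.

All explicit families in [7] have $\beta=\kappa\alpha^2$. Two of them carry the restriction $L\kappa<\sqrt3-1$. This is the case $\delta=1$ of a condition in [7, Section 5] that every $\kappa$ satisfies for small $\delta$. The size of $\kappa$ is thus no obstacle for proportional coefficients. It becomes one when $\beta/\alpha^2$ oscillates.

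Monotonicity is a standard assumption in this setting. Boţ and Csetnek [4] treat cocoercive operators, and hence convex $g$, when $\dot\alpha\le0\le\dot\beta$ and $\sup L\beta/\alpha^2<1$. For fixed momentum and Lipschitz constant, the general step-size rule of Ochs, Chen, Brox and Pock [11] requires nondecreasing steps. The difficulty is visible in the identity
$$
\frac{d}{dt}\Big(g(x)+\frac{\|\dot x\|^2}{2\beta}\Big)=-\Big(\frac\alpha\beta+\frac{\dot\beta}{2\beta^2}\Big)\|\dot x\|^2,
$$
whose right-hand side has the wrong sign when $\beta$ drops quickly.

For the scalar equation $\ddot x+\dot x+b(t)x=0$ with $\kappa_1\le b\le\kappa_2$, our question is the classical problem of absolute stability. It is solved by the most destabilizing switching law; see Pyatnitskiy and Rapoport [12], Boscain [3], and Margaliot and Langholz [10]. The scalar threshold, the switching mechanism of Section 6 and the use of a first integral of the extremal planar system all belong to that theory.

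Our contribution is that the scalar threshold remains sufficient for nonconvex objectives in every dimension. Regarding $\nabla g$ as a time-varying linear map does not give this, even for convex $g$: for $\kappa_1=0$, that approach and quadratic Lyapunov functions both stop at $\kappa_2=1$ (Remark 11). The conclusion also contrasts with the constant-step heavy ball method, where parameters that work for quadratics can fail for other strongly convex functions [5, 9].

### 1.2 A model result

Define
$$
\Phi(\kappa)=\kappa\exp\Big(-\int_0^{\infty}\frac{dy}{1-y+\kappa y^2}\Big)\quad(\kappa>\tfrac14),\qquad
\Psi(\kappa)=\kappa\exp\Big(\int_0^{\infty}\frac{dy}{1+y+\kappa y^2}\Big)\quad(\kappa>0).
$$
Set $\Phi=0$ on $[0,\frac14]$ and $\Psi(0)=1$. For $0\le\kappa_1\le\kappa_2$ let
$$
\boxed{\ \rho=\rho(\kappa_1,\kappa_2)=\frac{\Phi(\kappa_2)}{\Psi(\kappa_1)}.\ }
$$

**Theorem 1.** *Let $0\le\kappa_1\le\kappa_2$. Let $\alpha$ be positive, nondecreasing and $C^1$, with $\dot\alpha/\alpha^2\to0$.*

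*(i) Suppose that $\rho<1$. Let $g:\mathbb R^n\to\mathbb R$ be a coercive KL function with $L$-Lipschitz gradient, and let $\beta$ be measurable and satisfy (B). Then every trajectory of (DS) has finite length and converges to a point $\bar x$. If $\int_{t_0}^\infty\beta/\alpha=+\infty$, then $\nabla g(\bar x)=0$. If, in addition, $g$ is strongly convex, then for some $c>0$*
$$
\boxed{\ \|x(t)-\bar x\|=\mathcal O\Big(e^{-c\int_{t_0}^t\beta/\alpha}\Big).\ }
$$

*(ii) Suppose that $\rho>1$, and let $g(x)=Lx^2/2$ on $\mathbb R$. There is a positive $C^1$ function $\beta$ satisfying (B) such that the trajectory with $x_0=1$, $\dot x_0=0$ obeys*
$$
\boxed{\ |x(t_j)|\ge e^{c\int_{t_0}^{t_j}\alpha}\ }
$$
*for some $c>0$ and some sequence $t_j\to+\infty$.*

*(iii) Suppose that $\rho=1$ and that $\alpha$ is constant. For the same $g$, some piecewise constant $\beta$ satisfying (B) produces a bounded trajectory without a limit.*

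When $\kappa_1>0$, the rate in (i) is the superlinear rate of [7]. For instance, $\alpha(t)=t$ and $L\beta(t)=t^2(2+\sin e^t)$, $t\ge1$, give $\mathcal O(e^{-ct^2})$.

The function $\Phi$ is continuous and strictly increasing on $(\frac14,+\infty)$, is unbounded, and satisfies $\Phi(1)<1$. Hence $\rho(0,\kappa_2)<1$ means $\kappa_2<\kappa_*$, where $\Phi(\kappa_*)=1$. Explicitly,
$$
\ln\kappa_*=\frac{2\big(\pi-\arctan\sqrt{4\kappa_*-1}\big)}{\sqrt{4\kappa_*-1}},\qquad \kappa_*\approx3.0448 .
$$
For $\kappa_1=1$ and $\kappa_1=10$, the critical values of $\kappa_2$ are approximately $6.71$ and $22.4$.

### 1.3 The outline of the paper

Section 2 reduces (DS) to differential inequalities for two scalar quantities, and Section 3 builds a Lyapunov function from them. Sections 4 and 5 prove convergence and rates. Section 6 constructs the divergent examples. Section 7 treats the heavy ball method with arbitrary step sizes. Two appendices contain the facts on absolute continuity and the KL property that we use.

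## 2 Existence, normalization and the slope along a trajectory

In Sections 2–5, $\alpha$ and $\beta$ are nonnegative and locally integrable. A trajectory is a function $x$ such that $x$ and $\dot x$ are locally absolutely continuous and (DS) holds almost everywhere. Each pair of initial data determines a unique global trajectory [4, Theorem 2].

We work under the following hypothesis. Under the assumptions of Theorem 1(i), it holds with $\lambda=\alpha$.

**(H)** There is a positive nondecreasing $C^1$ function $\lambda$ such that, almost everywhere,
$$
\alpha\ge\lambda,\qquad \kappa_1\lambda^2\le L\beta\le\kappa_2\lambda^2 .
$$

Introduce the time $s=\int_{t_0}^t\lambda\in[0,+\infty)$, denote $d/ds$ by a prime, and replace $g$ by $g/L$. Then $\nabla g$ is $1$-Lipschitz and (DS) becomes
$$
x''+a x'+b\nabla g(x)=0,\qquad a=\frac\alpha\lambda+\frac{\dot\lambda}{\lambda^2}\ge1,\qquad b=\frac{L\beta}{\lambda^2}\in[\kappa_1,\kappa_2]. \tag{1}
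$$
The proofs use this normalization. We write
$$
G=\nabla g(x),\qquad v=-x',\qquad r=\|v\|,\qquad h=\frac{\langle G,v\rangle}{r}\quad\text{where } r>0 .
$$
Thus $r$ is the speed and $h$ is the downhill slope in the direction of motion. Almost everywhere, $v'=-av+bG$ and $\|G'\|\le r$.

The next observation makes the problem independent of the dimension. The force bends the trajectory towards $-\nabla g$, so bending can only increase $h$.

**Lemma 2.** *Almost everywhere on $\{r>0\}$,*
$$
(g(x))'=-hr,\qquad r'=-ar+bh,\qquad h'\ge-r,\qquad |rh'|\le r^2+\kappa_2\|G\|^2 .
$$

*Proof.* The first two identities follow from the definitions. The unit vector $e=v/r$ satisfies $re'=b(G-he)$. Since $h=\langle G,e\rangle$,
$$
h'=\langle G',e\rangle+\frac br\big(\|G\|^2-h^2\big).
$$
The first term lies in $[-r,r]$ and the second in $[0,\kappa_2\|G\|^2/r]$. ∎

Rates will be expressed through the function $M$ defined by
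$$
\ddot M+\alpha\dot M=\beta,\qquad M(t_0)=\dot M(t_0)=0 .
$$
For $\beta=1$ this is the double integral in Smith's stability criterion [13]. The function $m=L\dot M/\lambda$ satisfies $m(0)=0$ and
$$
m'=b-am,\qquad 0\le m\le\kappa_2,\qquad \int_0^s m=LM(t). \tag{2}
$$

**Remark 3.** Suppose that $\alpha$ is $C^1$ and $0\le\dot\alpha\le K\alpha^2$. Integration by parts gives
$$
\int_{t_0}^t\frac\beta\alpha=M(t)+\frac{\dot M(t)}{\alpha(t)}+\int_{t_0}^t\dot M\,\frac{\dot\alpha}{\alpha^2}.
$$
Since $0\le \dot M/\alpha\le\kappa_2/L$, we obtain
$$
M(t)\le\int_{t_0}^t\frac\beta\alpha\le(1+K)M(t)+\frac{\kappa_2}L .
$$

## 3 Lyapunov analysis

We first record some properties of $\Psi$. Substitute $y=1/z$ in its definition, and integrate the derivative of $\ln\frac{(1+z)^2}{z^2+z+\kappa}$ over $(0,+\infty)$. This gives
$$
\ln\Psi(\kappa)=\int_0^\infty\frac{2\kappa\,dz}{(1+z)(z^2+z+\kappa)} .
$$
Hence $\Psi$ is continuous and increasing on $[0,+\infty)$, and $\Psi\ge1$. Also $\Phi(\kappa)<\kappa<\Psi(\kappa)$ for $\kappa>0$, so $\rho(\kappa,\kappa)<1$.

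If $\kappa_2<1$, replacing it by $1$ preserves (H) and leaves $\rho<1$. In Sections 3–5 we therefore assume $\kappa_2\ge1$.

For $y\in\mathbb R$ put
$$
B(y)=\max\{\kappa_1y,\kappa_2y\},\qquad q(y)=1-y+yB(y),\qquad R(y)=\frac1{\Psi(\kappa_1)}\exp\Big(-\int_0^y\frac{dz}{q(z)}\Big),
$$
$$
w(y)=q(y)R(y)-y^2,\qquad p(y)=y+\big(1-B(y)\big)R(y).
$$
The function $q$ is positive and $C^1$, with $dq/dy=2B-1$. The function $R$ is positive and decreasing, with $dR/dy=-R/q$. Therefore
$$
\frac{dw}{dy}=-2p,\qquad w+yp=R. \tag{3}
$$
The threshold enters the analysis through the sign of $p$.

**Lemma 4.** *Assume $\rho\le1$. Then $p>0$ on $\mathbb R$, and $\{w>0\}=(-\infty,y_0)$ for some $y_0\in(0,+\infty]$. If $\rho<1$, then $y_0$ is finite. For $y<y_0$,*
$$
p(y)\le2,\qquad R(y)\le1+|y|,\qquad w(y)\le1+2|y| .
$$

*Proof.* Let $\kappa$ stand for $\kappa_1$ when $y<0$ and for $\kappa_2$ when $y>0$. For $y\ne0$ set $E(y)=(\kappa-1/y)R(y)$. Then
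$$
p=y(1-E),\qquad \frac{dE}{dy}=\frac R{y^2}-\Big(\kappa-\frac1y\Big)\frac Rq=\frac{R}{qy^2}>0 .
$$
The definitions of $\Phi$ and $\Psi$ give $E(+\infty)=\rho$ and, if $\kappa_1>0$, $E(-\infty)=1$. If $\kappa_1=0$, then $R(y)=1-y$ for $y\le0$, and again $E(-\infty)=1$.

Thus $E>1$ on $(-\infty,0)$ and $E<\rho\le1$ on $(0,+\infty)$. Since also $p(0)=R(0)>0$, we have $p>0$ everywhere. By (3), $w$ is strictly decreasing. As $w(0)=R(0)>0$, the set $\{w>0\}$ has the stated form.

For $y<0$ we have $q\ge1-y$, so $R\le1-y\le q$. Hence
$$
E(y)-1\le\int_{-\infty}^y\frac{dz}{z^2}=\frac1{|y|}.
$$
This gives $p\le1$ and $w=R+|y|p\le1+2|y|$.

For $y\ge0$ we have $w\le R\le1$. If $y\le1$, then $p\le y+R\le2$. If $1<y<y_0$, then $yp=R-w<1$.

Finally, $w=R-y^2(1-E)\le1-(1-\rho)y^2$ for $y>0$. So $y_0$ is finite when $\rho<1$. ∎

Writing $u_+=\max\{u,0\}$, define
$$
W(h,r)=\frac{r^2}{2}\,\big(w(h/r)\big)_+\quad(r>0),\qquad W(h,0)=0 .
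$$
To interpret this formula, note that $r^2(qR)(h/r)$ is a first integral of the extremal planar system $h'=-r$, $r'=-r+B(h)$. It equals $h^2$ when the motion stops. So $W$ is the height that the worst scalar oscillator can still gain during its current swing.

By (3) and Lemma 4, $W$ is nonincreasing in $h$ and
$$
0\le W\le\tfrac12r^2+r|h| . \tag{4}
$$
On $\{W>0\}$, with $y=h/r$,
$$
\partial_hW=-r\,p(y),\qquad \partial_rW=r\,R(y). \tag{5}
$$
Along a trajectory we set $W=0$ whenever $r=0$.

**Theorem 5.** *Assume (H) and $\rho\le1$. Then $V=g(x)+W(h,r)$ is locally absolutely continuous and nonincreasing along every trajectory of (1). In particular, every trajectory stays in a sublevel set of $g$, and a trajectory started at rest satisfies $g(x(s))\le g(x_0)$ for all $s$.*

*If $\rho<1$ and $a\ge\sigma$ for a constant $\sigma>1$, then almost everywhere*
$$
V'\le-c_0r^2,\qquad c_0=\min\{(\sigma-1)R(y_0),\,y_0\}>0. \tag{6}
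$$

*Proof.* By (4), $W$ is continuous along the trajectory. Where it is positive, its derivative is $-rp\,h'+rR\,r'$. By Lemmas 2 and 4, the absolute value of this derivative is at most
$$
2\big(r^2+\kappa_2\|G\|^2\big)+\big(r+\|G\|\big)\big(ar+\kappa_2\|G\|\big),
$$
which is locally integrable. Lemma 13(i) shows that $W$ is locally absolutely continuous along the trajectory, with zero derivative almost everywhere on $\{W=0\}$.

On $\{W>0\}$ we use $h'\ge-r$, $p>0$ and $bh\le rB(y)$ to obtain
$$
V'=-hr-rp\,h'+rR(-ar+bh)\le r^2\big(-y+p-aR+BR\big)=-(a-1)R(y)\,r^2 .
$$
On $\{W=0\}$, either $r=0$ and $V'=0$, or $y\ge y_0$ and $V'=-yr^2$. Both assertions follow, because $R$ is decreasing. ∎

When $\rho<1$, the condition $a\ge\sigma>1$ can always be arranged. By continuity, $\rho(\sigma^2\kappa_1,\sigma^2\kappa_2)<1$ for some $\sigma>1$. Replace $(\lambda,\kappa_1,\kappa_2)$ in (H) by $(\lambda/\sigma,\sigma^2\kappa_1,\sigma^2\kappa_2)$. We make this replacement from here to the end of Section 5.

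The function $V$ involves only the component of $\nabla g$ along the motion, while the KL inequality concerns the whole gradient. We add two corrections. They are variants of the cross term $\langle\nabla g(x),\dot x\rangle$ of [6], chosen so that no upper bound on $a$ and no positive lower bound on $b$ is needed.

**Theorem 6.** *Assume (H) and $\rho<1$, and put $\mathcal D=r^2+r\|G\|+m\|G\|^2$. There is $c_1>0$ such that every trajectory of (1) admits a locally absolutely continuous function $\mathcal E$ with*
$$
0\le\mathcal E-g(x)\le2\mathcal D,\qquad \mathcal E'\le-c_1\mathcal D\quad\text{almost everywhere}. \tag{7}
$$

*Proof.* The functions
$$
D_1=r\|G\|-\langle G,v\rangle,\qquad D_2=\big(m\|G\|^2-\langle G,v\rangle\big)_+
$$
are nonnegative and locally absolutely continuous. On $\{D_1>0\}$, using $h\le\|G\|$ and $a\ge1$,
$$
D_1'\le-aD_1+b\|G\|\big(h-\|G\|\big)+2r^2\le-D_1+2r^2 .
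$$
On $\{D_2>0\}$, the terms containing $b$ cancel by (2), and
$$
D_2'=-aD_2+2m\langle G,G'\rangle-\langle G',v\rangle\le-D_2+\tfrac12m\|G\|^2+(1+2\kappa_2)r^2 .
$$
Adding $(g(x))'=-\langle G,v\rangle$ gives, on these respective sets,
$$
(g(x)+D_1)'\le-r\|G\|+2r^2,\qquad (g(x)+D_2)'\le-\tfrac12m\|G\|^2+(1+2\kappa_2)r^2 . \tag{8}
$$
Almost everywhere on $\{D_i=0\}$ we have $D_i'=0$, and the corresponding inequality in (8) follows from the definition of $D_i$. So (8) holds almost everywhere.

Take $\varepsilon=c_0/(6+4\kappa_2)$ and
$$
\mathcal E=g(x)+\frac{W+\varepsilon(D_1+D_2)}{1+2\varepsilon}.
$$
By (6) and (8),
$$
(1+2\varepsilon)\mathcal E'\le-\tfrac{c_0}2r^2-\varepsilon r\|G\|-\tfrac\varepsilon2m\|G\|^2 .
$$
The bounds on $\mathcal E-g(x)$ follow from $W\le\mathcal D$ and $D_1+D_2\le3\mathcal D$. ∎

## 4 Convergence under the KL inequality

With Theorem 6 available, we can follow the usual desingularization argument, as in [1].

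**Theorem 7.** *Assume (H) and $\rho<1$. Let $g$ be a KL function and let $x$ be a bounded trajectory of (DS). Then*

*(i) $\dot x\in L^1([t_0,+\infty),\mathbb R^n)$, and $x(t)$ converges to a point $\bar x$;*

*(ii) if $M(t)\to+\infty$, then $\nabla g(\bar x)=0$.*

*If $g$ is coercive, every trajectory is bounded.*

*Proof.* The last assertion follows from Theorem 5.

Since $x$ is bounded, so are $g(x)$ and $G$. By (7), $\mathcal E$ decreases to a finite limit $\ell$, and $\mathcal D$ is integrable. We have
$$
(r^2)'\le-2r^2+2\kappa_2r\|G\|\le\tfrac12\kappa_2^2\|G\|^2,\qquad \big(m\|G\|^2\big)'\le\kappa_2\|G\|^2+2\kappa_2r\|G\| .
$$
Lemma 13(ii) gives first $r\to0$ and then $m\|G\|^2\to0$. Hence $\mathcal D\to0$ and $g(x(s))\to\ell$.

Thus $g=\ell$ on the compact set of cluster points of $x$, and the distance from $x(s)$ to this set tends to zero. By Lemma 14, there is a desingularizing function $\varphi$ such that, for large $s$,
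$$
\varphi'\big(g(x)-\ell\big)\,\|G\|\ge1\qquad\text{whenever } g(x)>\ell .
$$

Put $\Delta=\mathcal E-\ell$ and $N=r+\|G\|$. From (2) and $\kappa_2\ge1$ we get
$$
rN\le\mathcal D\le\kappa_2N^2,\qquad mN^2\le2\kappa_2\mathcal D . \tag{9}
$$
If $\Delta$ vanishes at some time, then $\mathcal D=0$ afterwards and $x$ is eventually constant. So assume $\Delta>0$. For each large $s$, one of two cases occurs.

**Case 1:** $g(x)-\ell\ge\Delta/2$. Concavity of $\varphi$ gives $\varphi'(\Delta/2)N\ge1$.

**Case 2:** $\mathcal E-g(x)\ge\Delta/2$. Then (7) and (9) give $\Delta\le4\kappa_2N^2$.

In both cases $\psi'(\Delta)N\ge1$, where
$$
\psi(u)=2\varphi(u/2)+4\sqrt{\kappa_2u}.
$$
By (7) and (9), $\frac{d}{ds}\psi(\Delta)\le-c_1\psi'(\Delta)\,rN\le-c_1r$. We integrate this inequality, and we also combine (7) with the last inequality in (9). For large $s$ the results are
$$
\int_s^\infty r\le\frac{\psi(\Delta(s))}{c_1},\qquad \Delta'\le-\frac{c_1}{2\kappa_2}\,\frac{m}{\psi'(\Delta)^2}. \tag{10}
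$$
Length does not depend on the parametrization, so (i) follows. Finally, $m\|G\|^2$ is integrable and $G\to\nabla g(\bar x)$. Together with (2), this proves (ii). ∎

The condition in (ii) is necessary. For affine $g$ and $\dot x_0=0$, the trajectory is $x(t)=x_0-M(t)\nabla g$.

## 5 Convergence rates

**Theorem 8.** *In the setting of Theorem 7, suppose that $M(t)\to+\infty$ and that $g$ has Łojasiewicz exponent $\theta\in[\frac12,1)$ at $\bar x$. There are $c,C>0$ such that the following hold for large $t$.*

*(i) If $\theta=\frac12$, then*
$$
\|x(t)-\bar x\|\le Ce^{-cM(t)},\qquad g(x(t))-g(\bar x)\le Ce^{-2cM(t)} .
$$

*(ii) If $\theta>\frac12$, then*
$$
\|x(t)-\bar x\|\le CM(t)^{-\frac{1-\theta}{2\theta-1}},\qquad g(x(t))-g(\bar x)\le CM(t)^{-\frac1{2\theta-1}} .
$$

*Proof.* We may assume $\Delta>0$, and we may take $\varphi(u)$ to be a multiple of $u^{1-\theta}$ in the preceding proof. Since $\theta\ge\frac12$, we have $\psi(u)=\mathcal O(u^{1-\theta})$ and $\psi'(u)=\mathcal O(u^{-\theta})$ as $u\to0$. For large $s$, (10) becomes
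$$
\|x-\bar x\|\le C_2\Delta^{1-\theta},\qquad \Delta'\le-c_2\,m\,\Delta^{2\theta},
$$
with $c_2,C_2>0$. Integrating and using (2), we find $\Delta=\mathcal O(e^{-c_2LM})$ if $\theta=\frac12$, and $\Delta=\mathcal O(M^{-1/(2\theta-1)})$ otherwise. It remains to note that $g(x)-g(\bar x)\le\Delta$ by (7). ∎

*Proof of Theorem 1(i).* Take $\lambda=\alpha$ in (H). The function $\dot\alpha/\alpha^2$ is bounded, so Remark 3 applies. The assertions follow from Theorems 7 and 8, since a strongly convex function has exponent $\frac12$ at its minimizer. ∎

**Remark 9.** The setting of the rate theorem in [7, Section 5] is included. There $\beta$ is smooth and nondecreasing, $\beta=\Theta(\alpha^2)$ and $\dot\alpha=\mathcal O(\alpha^2)$. So (H) holds with $\lambda$ a small multiple of $\sqrt\beta$ and $\kappa_1=\kappa_2$, for which $\rho<1$. By Remark 3, $M=\Theta(\int\alpha)$. The KL assumption of [7] on $g(x)+\frac12\|x-y\|^2$ implies ours on $g$, with the same exponent, by restriction to $y=x$.

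## 6 On the sharpness of the threshold

The examples use the strongest force while the oscillator descends and the weakest while it climbs. The next theorem gives parts (ii) and (iii) of Theorem 1.

**Theorem 10.** *Let $g(x)=Lx^2/2$ on $\mathbb R$, $x_0=1$ and $\dot x_0=0$.*

*(i) Suppose that $\rho>1$. Let $\alpha$ be positive, nondecreasing and $C^k$, $1\le k\le\infty$, with $\dot\alpha/\alpha^2\to0$. There is a positive $C^k$ function $\beta$ satisfying (B) such that $|x(t_j)|\ge\exp\big(c\int_{t_0}^{t_j}\alpha\big)$ for some $c>0$ and some $t_j\to+\infty$.*

*(ii) Suppose that $\rho=1$ and that $\alpha$ is a positive constant. There is a positive piecewise constant $\beta$ satisfying (B) for which $x$ is bounded and has no limit.*

*Proof.* Since $\rho\ge1$, we have $\kappa_2\ge\kappa_*$ and $\kappa_1<\kappa_2$. With $\lambda=\alpha$, equation (1) reads $x''+ax'+bx=0$, where $a=1+\dot\alpha/\alpha^2\to1$. In the coordinates $x=P\cos\phi$, $x'=-P\sin\phi$, it is equivalent to
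$$
\phi'=\Omega(\phi,a,b):=\sin^2\phi-a\sin\phi\cos\phi+b\cos^2\phi,
$$
$$
(\ln P)'=\Lambda(\phi,a,b):=(b-1)\sin\phi\cos\phi-a\sin^2\phi .
$$

**One half-turn.** Suppose that $\kappa_1>0$ and $a\equiv1$. Let $\chi_0$ be the $\pi$-periodic function equal to $\kappa_2$ on $[0,\frac\pi2]$ and to $\kappa_1$ on $(\frac\pi2,\pi)$. For $b=\chi_0(\phi)$, the function $\Omega$ is bounded below by a positive constant. The substitution $y=|\cot\phi|$ shows that the two quarter-turns last
$$
T_2=\int_0^\infty\frac{dy}{1-y+\kappa_2y^2},\qquad T_1=\int_0^\infty\frac{dy}{1+y+\kappa_1y^2},
$$
in this order.

While $b$ is constant, $Q=x'^2+xx'+bx^2$ satisfies $Q'=-Q$. So the solution starting at $(1,0)$ reaches $x=0$ with $x'^2=\kappa_2e^{-T_2}$. It then comes to rest where $\kappa_1x^2=\kappa_2e^{-T_2-T_1}$, that is, at $x=-\sqrt\rho$. Consequently
$$
\int_0^\pi\frac\Lambda\Omega\big(\phi,1,\chi_0(\phi)\big)\,d\phi=\tfrac12\ln\rho. \tag{11}
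$$

**Proof of (ii).** If $\kappa_1>0$, repeating this half-turn gives a nonconstant periodic solution. If $\kappa_1=0$, use in the $j$-th half-turn a lower value $\kappa_{1,j}\in(0,\kappa_2)$, chosen so that $\sum_j\ln\Psi(\kappa_{1,j})<\infty$. That half-turn multiplies the position by $-\Psi(\kappa_{1,j})^{-1/2}$ and lasts at least $T_2$. The turning points therefore alternate in sign, and their absolute values decrease to a positive limit.

**Proof of (i).** By continuity of $\Psi$, we may increase $\kappa_1$ slightly and assume $\kappa_1>0$. Let $\chi:\mathbb R\to[\kappa_1,\kappa_2]$ be $C^\infty$ and $\pi$-periodic, equal to $\kappa_2$ on $[0,\frac\pi2]$ and to $\kappa_1$ on $[\frac\pi2+\delta,\pi-\delta]$. Since $\chi\ge\chi_0$, the positive lower bound on $\Omega(\phi,1,\chi(\phi))$ holds uniformly in $\delta$. By (11), for small $\delta$,
$$
I:=\int_0^\pi\frac\Lambda\Omega\big(\phi,1,\chi(\phi)\big)\,d\phi>0 .
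$$
Solve $\phi'=\Omega(\phi,a(s),\chi(\phi))$ with $\phi(0)=0$. The solution is global and $C^k$. Set $b=\chi(\phi)$ and $\beta=\alpha^2b/L$. Then $\beta$ is positive and $C^k$, it satisfies (B), and $\phi$ is the angle of the corresponding trajectory.

Since $a\to1$, eventually $\phi'$ lies between two positive constants and each half-turn increases $\ln P$ by at least $I/2$. At the end of each half-turn, $|x|=P$. As $s=\int_{t_0}^t\alpha$, the assertion follows. ∎

**Remark 11.** Let $a\equiv1$ and $0\le b\le\kappa$. Two natural approaches cannot pass $\kappa=1$.

(a) For $g(x)=x^2/2$, the form $U=x^2+2Axx'+Cx'^2$ satisfies
$$
\tfrac12U'=-bAx^2+(1-A-bC)xx'+(A-C)x'^2 .
$$
Nonpositivity at $b=0$ forces $A=1$. Nonpositivity at $b=\kappa>0$ then forces $\kappa C^2\le4(C-1)$, hence $\kappa\le1$. In particular, energies $g(x+\gamma x')+c\|x'\|^2$ of the type used in [7], with constant $\gamma$ and $c$, cannot cover a larger range.

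(b) In $\mathbb R^2=\mathbb C$, let $z(s)=e^{i\omega s}$ and $F=(\omega^2-i\omega)z$, where $\omega>0$. The real symmetric matrix $K(s)=FF^\top/\omega^2$ has eigenvalues $0$ and $1+\omega^2$, and $z''+z'+K(s)z=0$. So for every $\kappa>1$, convergence fails for some symmetric matrix coefficient with spectrum in $[0,\kappa]$. Theorem 7 thus depends on $\beta$ being scalar.

## 7 On the heavy ball method with arbitrary step sizes

Let $\nabla g$ be $L$-Lipschitz, let $0<\mu<1$ and $\eta>0$, and consider
$$
x_{k+1}=x_k+\mu(x_k-x_{k-1})-\eta_k\nabla g(x_k),\qquad x_{-1}=x_0,\qquad 0\le\eta_k\le\eta. \tag{HB}
$$
For constant steps, the classical sufficient condition is $L\eta<2(1-\mu)$ [11, 14]. Let $\eta_*(\mu)$ be the supremum of those $\eta$ for which (HB) stays bounded for every dimension, every coercive $g$ with $L$-Lipschitz gradient, every $x_0$ and every schedule $(\eta_k)$.

**Theorem 12.**

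*(i) Suppose that $L\eta<1-\mu$ and $L\eta<\kappa_*\,\mu\,(1-\mu-L\eta)^2$. Then $g(x_k)\le g(x_0)$ for all $k$. If $g$ is bounded below, then also $\sum_k\eta_k\|\nabla g(x_k)\|^2<\infty$.*

*(ii) Let $\kappa>\kappa_*$ and $L\eta=\kappa(1-\mu)^2$. For every $\mu$ sufficiently close to $1$, some periodic schedule makes (HB) unbounded for $g(x)=Lx^2/2$ and $x_0=1$.*

*Consequently,*
$$
\boxed{\ \lim_{\mu\to1}\frac{L\,\eta_*(\mu)}{(1-\mu)^2}=\kappa_*.\ }
$$

*Proof.* We may take $L=1$. Put $\varepsilon=1-\mu$, $\eta=\kappa\varepsilon^2$, $\eta_k=b_k\varepsilon^2$, $G_k=\nabla g(x_k)$ and $v_k=(x_{k-1}-x_k)/\varepsilon$. Then
$$
v_{k+1}=\mu v_k+\varepsilon b_kG_k,\qquad x_{k+1}=x_k-\varepsilon v_{k+1}. \tag{12}
$$

**Proof of (i).** The hypotheses say that $\kappa\varepsilon<1$ and $\kappa/\mu<\kappa_*(1-\kappa\varepsilon)^2$. So we can choose $\kappa_2\in(1,\kappa_*)$ such that
$$
\nu:=\sqrt{\frac{\kappa}{\mu\kappa_2}}\qquad\text{satisfies}\qquad \sigma:=\frac{1-\kappa\varepsilon}{\nu}>1 .
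$$
Use the function $W$ associated with the pair $(0,\kappa_2)$, and let $c_0$ be as in (6). Set $r_k=\|v_k\|$, $h_k=\langle G_k,v_k\rangle/r_k$ and
$$
V_k=g(x_k)+W(h_k,r_k/\nu),
$$
where the last term is $0$ if $r_k=0$. We claim that
$$
V_{k+1}\le V_k-\frac{c_0\varepsilon}{2\nu}\,r_{k+1}^2. \tag{13}
$$
This is clear if $r_{k+1}=0$. Otherwise let $\hat h=\langle G_k,v_{k+1}\rangle/r_{k+1}$.

If $r_k>0$, then $\hat h\ge h_k$. Indeed, equality holds when $b_k=0$, and in general
$$
\varepsilon b_k(\hat h-h_k)=\Big\langle v_{k+1}-\mu v_k,\ \frac{v_{k+1}}{r_{k+1}}-\frac{v_k}{r_k}\Big\rangle\ge0 .
$$
Put $d=r_{k+1}-r_k$, and for $\tau\in[0,1]$ define
$$
r(\tau)=r_k+\tau d,\qquad h(\tau)=\hat h-\tau\varepsilon r_{k+1},\qquad f(\tau)=W\big(h(\tau),r(\tau)/\nu\big).
$$
Lipschitz continuity of $\nabla g$ gives $h_{k+1}\ge h(1)$ and $g(x_{k+1})-g(x_k)\le-\varepsilon r_{k+1}\int_0^1h(\tau)\,d\tau$. The function $f$ is absolutely continuous by Lemmas 4 and 13(i), and $W$ is nonincreasing in $h$. Therefore
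$$
V_{k+1}-V_k\le\int_0^1\big(f'(\tau)-\varepsilon r_{k+1}h(\tau)\big)\,d\tau. \tag{14}
$$

Taking the inner product of the first equation in (12) with $v_{k+1}/r_{k+1}$ gives $d\le\varepsilon(\kappa\hat h_+-r_k)$. Into this we insert
$$
\hat h_+\le h(\tau)_++\tau\varepsilon r_{k+1},\qquad r_k=r(\tau)-\tau d,\qquad r_{k+1}=r(\tau)+(1-\tau)d .
$$
It follows that
$$
\big[1-\varepsilon\tau-\kappa\varepsilon^2\tau(1-\tau)\big]\,d\le\varepsilon\big(\kappa h(\tau)_+-(1-\kappa\varepsilon)r(\tau)\big).
$$
The bracket lies in $[\mu,1]$. Hence, for $\tau>0$ and $y=\nu h(\tau)/r(\tau)$,
$$
d\le\varepsilon\Big(\frac\kappa\mu h(\tau)_+-(1-\kappa\varepsilon)r(\tau)\Big)=\varepsilon\nu\,r(\tau)\big(B(y)-\sigma\big).
$$
Also $r(\tau)d\le r_{k+1}d$, because the difference is $(1-\tau)d^2$.

Where $f>0$, (5) gives $f'=\varepsilon r_{k+1}r(\tau)p/\nu+R\,r(\tau)d/\nu^2$. So the integrand in (14) is at most
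$$
\varepsilon r_{k+1}\frac{r(\tau)}\nu\big(p+(B-\sigma)R-y\big)=-\varepsilon r_{k+1}\frac{r(\tau)}\nu(\sigma-1)R(y).
$$
Almost everywhere on $\{f=0\}$, the integrand equals $-\varepsilon r_{k+1}r(\tau)y/\nu$ with $y\ge y_0$. Since $\int_0^1r(\tau)\,d\tau\ge r_{k+1}/2$, we obtain (13).

Thus $g(x_k)\le V_k\le V_0=g(x_0)$. If $g$ is bounded below, then $(g(x_k))$ is bounded and $\sum r_k^2<\infty$. We have $\eta_kG_k=(x_k-x_{k+1})-\mu(x_{k-1}-x_k)$. Two applications of the descent lemma at $x_k$ give
$$
\eta_k\|G_k\|^2\le\big(g(x_k)-g(x_{k+1})\big)-\mu\big(g(x_{k-1})-g(x_k)\big)+\tfrac{\varepsilon^2}2\big(r_{k+1}^2+r_k^2\big).
$$
The partial sums of the right-hand side are bounded, which proves (i).

**Proof of (ii).** Apply the construction of Theorem 10(i) with $a\equiv1$ and the pair $(0,\kappa)$. It yields a smooth function $b$ with values in $[0,\kappa]$ and period $T$, the duration of one half-turn. The period map of the system $x'=-v$, $v'=-v+bx$ has the eigenvector $(1,0)$ with eigenvalue $-e^I$. Its determinant is $e^{-T}$, so this eigenvalue is simple.

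Let $J=\lfloor T/\varepsilon\rfloor$. Put $b_k=b(k\varepsilon)$ for $0\le k<J$, and extend this sequence periodically. For $G_k=x_k$, (12) is a semi-implicit Euler scheme for the linear system above. Its $J$-step matrix therefore converges to the period map as $\varepsilon\to0$.

Simple eigenvalues and their spectral projections depend continuously on the matrix. So for small $\varepsilon$, the vector $(1,0)$ has a nonzero component along an eigenvector whose eigenvalue has modulus greater than $1$. The iterates are then unbounded.

**The limit.** For fixed $\kappa<\kappa_*$, the choice $\eta=\kappa(1-\mu)^2$ satisfies the hypotheses of (i) when $\mu$ is close to $1$. Together with (ii), this gives the limit. ∎

## Appendix A. On absolute continuity

**Lemma 13.**

*(i) Let $f\ge0$ be continuous on an interval and locally absolutely continuous on $\{f>0\}$. Suppose that $|f'|\le k$ almost everywhere on $\{f>0\}$, where $k\ge0$ is locally integrable on the whole interval. Then $f$ is locally absolutely continuous, and $f'=0$ almost everywhere on $\{f=0\}$.*

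*(ii) Let $f\ge0$ be integrable and locally absolutely continuous on $[0,+\infty)$, with $f'\le C$ almost everywhere for some $C>0$. Then $f(s)\to0$ as $s\to+\infty$.*

*Proof.* (i) If $f>0$ on $[s,t]$, then $|f(t)-f(s)|\le\int_s^tk$. Otherwise let $s_1$ and $t_1$ be the first and last zeros of $f$ in $[s,t]$. Then $f(s)\le\int_s^{s_1}k$ and $f(t)\le\int_{t_1}^tk$, so the same estimate holds. This proves local absolute continuity. An interior zero is a minimum, so the derivative vanishes there whenever it exists.

(ii) If $f(s)\ge\delta>0$ for a large $s$, then $f\ge\delta/2$ on $[s-\delta/(2C),s]$. By integrability, this cannot happen for arbitrarily large $s$. ∎

## Appendix B. On the KL property

A *desingularizing function* is a continuous concave function $\varphi:[0,\zeta)\to[0,+\infty)$ with $\varphi(0)=0$ that is $C^1$ on $(0,\zeta)$, with $\varphi'>0$ there. A differentiable function $g$ has the *KL property* at $\bar x$ if, for some such $\varphi$,
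$$
\varphi'\big(g(x)-g(\bar x)\big)\,\|\nabla g(x)\|\ge1
$$
for all $x$ near $\bar x$ with $g(\bar x)<g(x)<g(\bar x)+\zeta$. It is a *KL function* if this holds at every point. It has *Łojasiewicz exponent* $\theta$ at $\bar x$ if $\varphi(u)$ can be taken to be a multiple of $u^{1-\theta}$.

Real analytic functions and differentiable semialgebraic functions are KL functions. Differentiable strongly convex functions are coercive KL functions with exponent $\frac12$.

**Lemma 14** ([2, Lemma 6]). *Let $g$ equal a constant $\ell$ on a compact set $S$ and have the KL property at every point of $S$. There are $\delta,\zeta>0$ and a desingularizing function $\varphi$ such that $\varphi'(g(x)-\ell)\|\nabla g(x)\|\ge1$ whenever $\operatorname{dist}(x,S)<\delta$ and $\ell<g(x)<\ell+\zeta$.*
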